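\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\kb}{\bar{\mathbf{k}}}

\begin{document}

\title{A Short Proof of Invariance for Error-Augmented Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main invariance theorem of Da\c{s} and Burdick for control barrier functions (CBFs) with uncertainty estimation. The theorem concerns control affine systems with rate-bounded uncertainty, bounded noise, and a symmetric estimator gain whose eigenvalues exceed the linear CBF rate. It states that a first-order CBF constraint with an explicit margin, positive on the safe set boundary, keeps the barrier function above a fixed multiple of the squared estimation error if it starts there. Our proof checks one discriminant and then observes that the error would have to vanish at a first exit from the safe set. It needs no estimator lemma, no Nagumo or CBF theorem, and no uniqueness of solutions. The same lines prove the result with a margin that is never larger, and a scalar example shows that this margin cannot be lowered in general.
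\end{abstract}

\begin{IEEEkeywords}
Control barrier functions, disturbance observers, robust control, set invariance
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A safety filter is trusted because of the theorem behind it, so that theorem should be easy to verify. Control barrier functions (CBFs) \cite{ames} reduce safety to an inequality that is affine in the control input. When the model is uncertain, the inequality must be tightened by a margin, for instance one that covers the worst disturbance \cite{jankovic}.

Disturbance observers allow the margin to cover only the estimation error \cite{murray,alan}. One way to account for this error is to subtract its square from the barrier function. Such augmented barriers appear in adaptive safety \cite{taylor} and, with a tracking error, in model-free safety \cite{molnar}. They were applied to disturbance observers in \cite{wang} and to state and input-dependent uncertainty in \cite{wei}. Da\c{s} and Burdick \cite[Theorem~4]{das} proved invariance of the augmented safe set under matched and unmatched uncertainty and noise. That theorem underlies their safety filter and hardware experiment, and it is the subject of this paper.

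The closest proofs, those of \cite[Theorem~1]{wang}, \cite[Theorem~2]{wei}, and \cite[Theorem~4]{das}, share one plan. They first derive a Lyapunov inequality for the estimator from Young's inequality. They then split its decay term and complete a second square. In \cite{wang}, the constraint is not restricted to the safe set, so scalar comparison finishes the argument. In \cite{das}, it is imposed only on the augmented safe set. A barrier inequality on a set alone does not imply invariance in general \cite[Example~4]{konda}. The last step therefore rests on the CBF theorem, and through it on Nagumo's theorem and its regularity hypotheses.

We keep the augmented barrier of these works and shorten the route to its invariance. The contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem~4]{das} at full strength, directly from the closed-loop equations. One discriminant replaces the two-stage estimate. Following the solution to its exit from the \emph{original} safe set, where the error must vanish, removes the need for an invariance theorem. A continuous controller suffices.
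\item Under the same standing assumptions, the proof allows a margin that is a single square, and CBF rates below twice the smallest estimator eigenvalue. For invariance of the augmented set, this is the least margin that depends only on the gradient norm and the constants in the constraint.
\end{enumerate}
We also recover the companion result \cite[Theorem~3]{das} from a scalar proof of its error bound. That result still uses a Lipschitz controller and Nagumo's theorem. We do not reprove the high-order extension \cite[Theorem~5]{das}.

Section~\ref{sec:pre} sets up the closed loop, and Section~\ref{sec:main} contains the proof and its consequences. Two examples follow in Section~\ref{sec:ex}, and closing remarks in Section~\ref{sec:conc}.

\section{Preliminaries}
\label{sec:pre}
\textbf{\textit{Notation:}} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf{I}$ for the identity matrix. Gradients are row vectors. Time derivatives at $t=0$ are one-sided.

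\subsection{Uncertain System and Estimator}
The setting is that of \cite{das}. The plant is
\begin{equation}
\label{eq:plant}
\dot x=\hat f(x)+\hat g(x)u+\Delta(t,x,u),
\end{equation}
with $x\in X\subset\mathbb{R}^n$ and $u\in U\subset\mathbb{R}^m$. The known functions $\hat f,\hat g$ are locally Lipschitz, and $\hat g$ has full column rank, with left inverse $\hat g^\dagger\triangleq(\hat g^\top\hat g)^{-1}\hat g^\top$. No matching condition is placed on the uncertainty $\Delta$. The estimator and the control law are
\begin{align}
\hat\Delta&=\Lambda x-\xi,\quad
\dot\xi=\Lambda\big(\hat f(x)+\hat g(x)u+\hat\Delta+s_n\big), \label{eq:est}\\
u&=\kb(t,x)-\hat g^\dagger(x)\hat\Delta(t), \label{eq:law}
\end{align}
where $s_n$ is noise and $\hat\Delta(0)=0$. The controller $\kb$ is continuous, and its time argument allows it to use $\hat\Delta(t)$. A \emph{solution} is a locally absolutely continuous pair $(x,\xi)$ that satisfies \eqref{eq:plant}--\eqref{eq:law} almost everywhere. As in \cite{das}, solutions are defined for all $t\ge0$.

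\begin{assumption}
\label{as:bounds}
The gain $\Lambda$ is symmetric positive definite. The noise is measurable with $\|s_n(t)\|\le\bar s_n$. Along each solution, $t\mapsto\Delta(t,x(t),u(t))$ is Lipschitz with constant $\delta_L\ge0$.
\end{assumption}

Define
\begin{gather*}
\lambda\triangleq\lambda_{\min}(\Lambda),\qquad
\delta\triangleq\delta_L+\lambda_{\max}(\Lambda)\bar s_n,\qquad
e\triangleq\Delta-\hat\Delta,\\
F(t,x)\triangleq\hat f(x)+\hat g(x)\big(\kb(t,x)-\hat g^\dagger(x)\hat\Delta(t)\big)+\hat\Delta(t).
\end{gather*}
Equations \eqref{eq:plant} and \eqref{eq:est} give $\dot{\hat\Delta}=\Lambda\dot x-\dot\xi=\Lambda(e-s_n)$. With $w\triangleq\dot\Delta+\Lambda s_n$, the closed loop is thus
\begin{equation}
\label{eq:loop}
\dot x=F(t,x)+e,\qquad \dot e=w-\Lambda e,\qquad \|w\|\le\delta .
\end{equation}
The error $e$ is locally absolutely continuous, and the last two relations hold almost everywhere. The first has a continuous right-hand side, so it holds at \emph{every} $t\ge0$.

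\subsection{The Augmented Barrier Function}
Let $h\colon X\to\mathbb{R}$ be continuously differentiable, and let $\sigma_V,\alpha_h>0$. The augmented barrier, the safe set, and the augmented safe set are
\begin{gather*}
h_V(x,e)\triangleq h(x)-\tfrac{\sigma_V}{2}\|e\|^2,\qquad
\C\triangleq\{x\in X: h(x)\ge0\},\\
\C_V\triangleq\{(x,e)\in X\times\mathbb{R}^n: h_V(x,e)\ge0\}.
\end{gather*}
A set is \emph{forward invariant} if no solution that starts in it ever leaves it. Given a \emph{margin} $M\colon X\to\mathbb{R}$, the safety constraint is
\begin{equation}
\label{eq:con}
\nabla h(x)F(t,x)+\alpha_h h(x)\ge M(x)
\end{equation}
for all $t\ge0$ and $(x,e)\in\C_V$. The variable $e$ does not occur in \eqref{eq:con}, and the projection of $\C_V$ onto $X$ is $\C$ (take $e=0$). Requiring \eqref{eq:con} on $\C_V$ is therefore the same as requiring it for all $x\in\C$.

\begin{assumption}
\label{as:nondeg}
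Either $\delta>0$, or $\nabla h(x)\ne0$ whenever $h(x)=0$.
\end{assumption}

Both alternatives are assumed in \cite{das}.

\begin{problem}
Under Assumptions~\ref{as:bounds} and~\ref{as:nondeg}, deduce the forward invariance of $\C_V$ directly from \eqref{eq:loop} and \eqref{eq:con}, with the margin used in \cite{das}.
\end{problem}

\section{Main Result}
\label{sec:main}
We begin with the invariance theorem. We then read a smaller margin off its proof, and finally treat the constraint based on an explicit error bound.

\subsection{Invariance of the Augmented Safe Set}

\begin{theorem}[{\cite[Theorem~4]{das}}]
\label{th:main}
Let Assumptions~\ref{as:bounds} and~\ref{as:nondeg} hold, and let $0<\alpha_h<\lambda$. If a continuous controller $\kb$ satisfies \eqref{eq:con} with
\begin{equation}
\label{eq:margin}
M(x)=\frac{\|\nabla h(x)\|^2}{2\sigma_V(\lambda-\alpha_h)}+\frac{\sigma_V\delta^2}{2\lambda},
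\end{equation}
then $\C_V$ is forward invariant.
\end{theorem}

\begin{proof}
Take a solution that starts in $\C_V$, and let
\[
T\triangleq\inf\{t\ge0: h(x(t))<0\}\in[0,\infty].
\]
Put $b\triangleq\|\nabla h\|+\sigma_V\delta$ and $c\triangleq\sigma_V(\lambda-\alpha_h/2)>0$. For almost every $t<T$, \eqref{eq:loop} and \eqref{eq:con} give
\begin{align}
\dot h_V+\alpha_h h_V
&=\nabla h\,F+\alpha_h h+(\nabla h-\sigma_V w^\top)e \nonumber\\
&\qquad+\sigma_V e^\top\big(\Lambda-\tfrac{\alpha_h}{2}\mathbf{I}\big)e \nonumber\\
&\ge M-b\|e\|+c\|e\|^2. \label{eq:quad}
\end{align}
This quadratic in $\|e\|$ is nonnegative, since by Cauchy--Schwarz
\begin{equation}
\label{eq:disc}
b^2\le\big((\lambda-\alpha_h)+\lambda\big)
\Big(\frac{\|\nabla h\|^2}{\lambda-\alpha_h}+\frac{\sigma_V^2\delta^2}{\lambda}\Big)=4cM .
\end{equation}
Hence $\exp(\alpha_h t)\,h_V$ is nondecreasing, and $h_V\ge0$, up to and including time $T$.

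Suppose that $T<\infty$. Then $h=0$ at time $T$, so $h_V\ge0$ forces $e(T)=0$. At that time, \eqref{eq:loop}, \eqref{eq:con}, and Assumption~\ref{as:nondeg} give $\dot h=\nabla h\,F\ge M>0$. Thus $h>0$ immediately after $T$, contrary to the definition of $T$. Therefore $T=\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains the whole of \cite[Theorem~4]{das}. The constants there are $\mu_e=\lambda/4$, $\gamma=\delta^2/(2\lambda)$, and
\[
\mathcal{E}=2\sigma_V\mu_e-\sigma_V\alpha_h/2=\sigma_V(\lambda-\alpha_h)/2 .
\]
So the hypothesis $\mathcal{E}>0$ means $\alpha_h<\lambda$, and \eqref{eq:con} with \eqref{eq:margin} is exactly the constraint
\begin{multline*}
L_{\hat f}h+L_{\hat g}h\,(\kb-\hat g^\dagger\hat\Delta)+\nabla h\,\hat\Delta\\
\ge-\alpha_h h+\frac{\|\nabla h\|^2}{4\mathcal{E}}+\sigma_V\gamma
\end{multline*}
of that theorem, where $L_{\hat f}h=\nabla h\,\hat f$ and $L_{\hat g}h=\nabla h\,\hat g$. Assumption~\ref{as:bounds} lists the properties of $\Lambda$, $s_n$, and $\dot\Delta$ used in \cite[Lemma~1]{das}. The remaining hypotheses of \cite{das} are not needed: a bound on $\|\Delta\|$, Lipschitz continuity of the controller, the CBF property of $h$ and $h_V$, and a nonzero gradient of $h_V$ on the boundary of $\C_V$.
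\end{remark}

\begin{remark}
The target inequality $\dot h_V\ge-\alpha_h h_V$ is taken from \cite{wang,wei,das}, and excluding a first exit by a strictly positive derivative is a classical device; see, e.g., the proof of \cite[Proposition~1]{konda}. The saving comes from two choices. First, the terms linear in $e$ are collected before anything is estimated, so the estimator needs no analysis of its own. Second, $T$ is the exit time from $\C$ rather than from $\C_V$. The flow can be tangent to the boundary of $\C_V$, which is the case that calls for Nagumo's theorem. At the points of $\C_V$ where $h=0$, it points strictly into $\C$.
\end{remark}

\subsection{A Single-Square Margin}
The form of \eqref{eq:margin} matters only through \eqref{eq:disc}, which we may turn into an equality.

\begin{corollary}
\label{cor:sharp}
Let Assumptions~\ref{as:bounds} and~\ref{as:nondeg} hold, and let $0<\alpha_h<2\lambda$. If a continuous controller $\kb$ satisfies \eqref{eq:con} with the margin
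\begin{equation}
\label{eq:star}
M_*(x)\triangleq\frac{\big(\|\nabla h(x)\|+\sigma_V\delta\big)^2}{2\sigma_V(2\lambda-\alpha_h)},
\end{equation}
then $\C_V$ is forward invariant.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:main} requires of $\alpha_h$ and $M$ only that $c>0$, that $b^2\le4cM$, and that $M>0$ where $h=0$. All three hold for $M_*=b^2/(4c)$.
\end{proof}

For $\alpha_h<\lambda$, inequality \eqref{eq:disc} says that $M_*$ never exceeds \eqref{eq:margin}. The constraint remains affine in $\kb$, so $M_*$ can be substituted into the quadratic program of \cite{das} without shrinking its feasible set.

\begin{remark}
In our notation, for $\Lambda=\lambda\mathbf{I}$ and no noise, the margin of \cite[Theorem~1]{wang} is
\[
\frac{\|\nabla h\|^2}{2\sigma_V(2\lambda-\alpha_h-\nu)}+\frac{\sigma_V\delta^2}{2\nu},
\]
with a fixed parameter $\nu\in(0,2\lambda-\alpha_h)$. Thus the range $\alpha_h<2\lambda$ is already available there. The choice $\nu=\lambda$ gives \eqref{eq:margin}, whereas $M_*$ is the infimum over $\nu$ taken separately at each state.
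\end{remark}

\subsection{Safety with an Explicit Error Bound}
The other first-order constraint in \cite{das} uses a time-varying bound on $\|e\|$. A scalar comparison proves this bound without a state transition matrix. The one-dimensional case is \cite[Lemma~1]{alan}. Nothing in this subsection is used above.

\begin{lemma}
\label{lem:bound}
Let Assumption~\ref{as:bounds} hold, and let $\|\Delta\|\le\delta_b$. For any $D\ge1$ and $0<\tau\le\lambda$, every solution satisfies
\[
\|e(t)\|\le\bar e(t)\triangleq D\Big(\delta_b-\frac{\delta}{\tau}\Big)\exp(-\tau t)+\frac{D\delta}{\tau},\quad t\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\bar e\ge0$, $\bar e(0)\ge\|e(0)\|$, and $\dot{\bar e}=D\delta-\tau\bar e\ge\delta-\lambda\bar e$. At almost every time with $\|e\|>\bar e$, \eqref{eq:loop} gives $\frac{d}{dt}\|e\|\le\delta-\lambda\|e\|\le\dot{\bar e}$. So $\|e\|-\bar e$ cannot increase while it is positive, and hence never becomes positive.
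\end{proof}

The constants in \cite{das} are either $(D,\tau)=(1,\lambda)$, or $D=\sqrt{\|P\|\|P^{-1}\|}$ and $\tau=\lambda_{\min}(H)/(2\|P\|)$, where $P,H\succ0$ and $\Lambda P+P\Lambda=H$. Both choices are covered. Indeed $D\ge1$, and a unit vector $v$ with $\Lambda v=\lambda v$ gives $\lambda_{\min}(H)\le v^\top Hv=2\lambda v^\top Pv\le2\lambda\|P\|$. The same is true with the Frobenius norm.

\begin{corollary}[{\cite[Theorem~3]{das}}]
In the setting of Lemma~\ref{lem:bound}, let $X$ be open, let $\nabla h\ne0$ wherever $h=0$, and let $\alpha\colon\mathbb{R}\to\mathbb{R}$ satisfy $\alpha(0)=0$. If a locally Lipschitz controller $\kb$ satisfies
\[
\nabla h(x)F(t,x)-\|\nabla h(x)\|\,\bar e(t)\ge-\alpha(h(x))
\]
for all $t\ge0$ and $x\in\C$, then $\C$ is forward invariant.
\end{corollary}

\begin{proof}
We use the following form of Nagumo's theorem \cite[Proposition~2]{konda}. Let $G$ be a continuous vector field with unique solutions on an open set, and let $h$ be continuously differentiable there. If $\nabla h\ne0$ and $\nabla h\,G\ge0$ on $\{h=0\}$, then $\{h\ge0\}$ is forward invariant.

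Fix a solution, and regard its $\hat\Delta$ and $e$ as given continuous signals. Then $x$ solves $\dot z=F(t,z)+e(t)$, whose right-hand side is continuous and locally Lipschitz in $z$. By Lemma~\ref{lem:bound} and the constraint, $\nabla h(z)\big(F(t,z)+e(t)\big)\ge0$ whenever $h(z)=0$. Extend the right-hand side to $t<0$ by its value at $t=0$, append $t$ as a state, and apply Nagumo's theorem.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Sharpness on a Scalar System}
A single integrator attains equality in \eqref{eq:quad}. The discriminant condition $b^2\le4cM$ in our proof therefore cannot be relaxed.

\begin{proposition}
\label{pr:sharp}
Fix $p,\delta,\lambda,\sigma_V>0$, a rate $0<\alpha_h<2\lambda$, and a constant
\[
M_0<\frac{(p+\sigma_V\delta)^2}{2\sigma_V(2\lambda-\alpha_h)}.
\]
There is a scalar system with $h(x)=px$ and bounded uncertainty that satisfies Assumptions~\ref{as:bounds} and~\ref{as:nondeg} with these constants, and an affine controller that satisfies \eqref{eq:con} with $M\equiv M_0$, such that $\C_V$ is not forward invariant.
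\end{proposition}

\begin{proof}
Let $b=p+\sigma_V\delta$, $c=\sigma_V(\lambda-\alpha_h/2)$, and $\rho=b/(2c)$. Take $X=U=\mathbb{R}$, $\hat f=0$, $\hat g=1$, $\Lambda=\lambda$, $\bar s_n=0$, $\delta_L=\delta$, and
\[
\Delta=-\rho-\delta\sin t,\quad
\kb=\frac{M_0}{p}-\alpha_h x,\quad
x(0)=\frac{\sigma_V\rho^2}{2p}.
\]
Then $F=\kb$, so \eqref{eq:con} holds with equality. The solution is smooth, and at $t=0$ we have $e=-\rho$, $w=-\delta$, and $h_V=0$. The identity in \eqref{eq:quad} now gives
\[
\dot h_V(0)=M_0-b\rho+c\rho^2=M_0-\frac{b^2}{4c}<0 .
\]
Hence the solution leaves $\C_V$ at once.
\end{proof}

Proposition~\ref{pr:sharp} concerns the invariance of $\C_V$, and margins that depend only on $\|\nabla h\|$ and $\delta,\lambda,\sigma_V,\alpha_h$. It does not exclude smaller margins that use further information, such as $\delta_b$ or the value of $h$.

\subsection{Margins for a Mobile Robot}
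The tracked robot in \cite{das} has $h=y^I+0.1\sin\theta+1$, where $y^I$ is a position coordinate and $\theta$ is the heading. Hence $\|\nabla h\|^2=1+0.01\cos^2\theta$. Its parameters are $\alpha_h=\sigma_V=1$, $\Lambda=4\mathbf{I}$, and $\delta_L=0.5$. Taking $\bar s_n=0$, the margins \eqref{eq:margin} and \eqref{eq:star} become
\begin{align*}
M&=\|\nabla h\|^2/6+1/32\in[0.197,\,0.200],\\
M_*&=(\|\nabla h\|+0.5)^2/14\in[0.160,\,0.162].
\end{align*}
The same set $\C_V$ is thus certified with a margin about $19\%$ smaller. These numbers are evaluations of the two formulas, not experimental results.

\section{Conclusions and Future Work}
\label{sec:conc}
We proved the augmented-barrier theorem of \cite{das} from one quadratic inequality and a first-exit argument. Under Assumptions~\ref{as:bounds} and~\ref{as:nondeg}, the proof covers continuous controllers and yields the single-square margin \eqref{eq:star}, which is sharp in the sense of Proposition~\ref{pr:sharp}.

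It would be useful to know whether a similar exit argument applies to high-order barriers with unmatched uncertainty, where the safe set itself depends on $\Delta$.

\end{document}
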